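\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\allowdisplaybreaks

\title{A Polynomial Quantum Advantage in Private Information Retrieval from Storage Constrained Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In private information retrieval (PIR), a user obtains one of $K$ messages from $N$ non-colluding databases and hides its index from each of them. For replicated and MDS coded storage, the known capacity results show that entanglement among the databases improves the rate by a factor of at most two. We prove that under a storage constraint the improvement can be polynomial in $K$.

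Consider long classical messages, retrieved with vanishing probability of error. Let the databases together have room for $K+1$ messages, and let $N\geq c_0K\log K$ for an absolute constant $c_0$. We show that every classical scheme in which a database learns nothing about the desired index, or about the contents of the other databases, downloads at least $K/8$ bits per desired bit. This holds for every storage code and every number of rounds. We then give a two-round scheme for entangled databases which downloads $O(K^{2/3}\log^5K)$ qubits per desired bit. Its storage and queries are classical, and each database sees only uniformly random queries, however it behaves. Coding is necessary for this gain: with uncoded storage, schemes of this kind download at least $(K-1)/2$ qubits per desired bit. The scheme combines distributed phase estimation with a nonlinear storage code whose messages can be list decoded from approximate sums.
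\end{abstract}

\section{Introduction}

Private information retrieval \cite{CGKS} lets a user fetch one of $K$ messages from $N$ databases without disclosing which one to any database. When the messages are long, a scheme is measured by its download cost, the number of downloaded bits per desired bit. The inverse of the smallest cost is the capacity. Sun and Jafar \cite{SJ} showed that the smallest cost for replicated databases is $1+\frac1N+\cdots+\frac1{N^{K-1}}$.

Replication multiplies the storage by $N$. Attia, Kumar and Tandon \cite{AKT} asked what happens when each database can hold only a fraction $\mu$ of the library. For uncoded storage they determined the optimal cost as a function of the storage overhead $t=\mu N$. It equals $1+\frac1t+\cdots+\frac1{t^{K-1}}$ at integer $t$ and is linear in between. They left coded storage open.

Coding matters most when $t$ is close to $1$. There the uncoded cost is about $(2-t)K$, whereas MDS codes reach about $t/(t-1)$ if there are enough databases \cite{BU}. Further gains come from encoding the messages jointly \cite{ST,XSLF} and from nonlinear codes \cite{SJmulti,TSC}. Lower bounds without restrictions on the code were given by Tian \cite{Tian} and by Guo, Zhou and Tian \cite{GZT}. The latter approximate the trade-off within a factor of two in a regime-wise sense, and point out that the download cost at small storage remains undetermined.

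Song and Hayashi \cite{SH1} introduced a version of the problem in which the databases share entanglement and return quantum answers. For replicated databases the capacity becomes $1$. If $T$ databases may collude, it becomes $\min\{1,2(N-T)/N\}$ \cite{SH2}. Allaix et al.\ \cite{Allaix} obtained the corresponding doubling for MDS coded storage, with converses for restricted classes of schemes. In each case the gain over classical schemes is at most the factor of two of superdense coding. Larger quantum savings are known for other questions. Kerenidis and de Wolf \cite{KdW} reduce the total communication for one-bit messages. Le Gall \cite{LeGall} obtains savings with a single database, but these rely on the database following the protocol \cite{Nayak,BB}.

\textbf{Summary of Contributions--} We show that the factor of two is not a limit for storage constrained databases, even when the classical scheme may use the best possible storage code. There are three results.

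First, every classical scheme has cost at least $\frac14(t-1+1/K)^{-1}$. The bound allows nonlinear joint coding, common randomness and any number of rounds, provided that the exchange with a database reveals nothing about the desired index or the other databases. For $t\geq N/(N-1)$, it determines the classical trade-off within a constant factor.

Second, with enough entangled databases, two rounds achieve cost $\max\{K,1/(t-1)\}^{2/3}$ up to logarithmic factors. At $t=1+1/K$, the quantum capacity therefore exceeds the classical capacity by a factor $\Omega(K^{1/3}/\log^5K)$.

Third, uncoded storage admits no such gain. The advantage thus requires both entanglement and coding. We do not determine the optimal quantum cost, and we do not know whether one round suffices.

The scheme builds on several known ideas. Sums of distributed inputs were computed from the phase of a cat state by Grover \cite{Grover} and by Buhrman, van Dam, H\o yer and Tapp \cite{BDHT}, with each party sending one bit. We use weakly excited cat states, so that Schumacher compression \cite{Schumacher} brings the cost per party far below one qubit per sum. The phases are read as in Kitaev's procedure \cite{Kitaev}. That rounding many coordinates jointly resists noise better than rounding them separately was shown by Kindler, O'Donnell, Rao and Wigderson \cite{KORW}. Our rounding uses exponential clocks, and its analysis follows the Poisson matching lemma of Li and Anantharam \cite{LA}. The encoder uses random binning as in \cite{YAG}, and the second round uses the parity masking of \cite{FVY}. The converse enforces a strong data processing inequality, in the mutual information form of \cite{AGKN}, at each database.

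\subsection{Notation}
We write $[a:b]=\{a,\ldots,b\}$. Bold letters denote tuples, with $\Z_{<n}=(Z_1,\ldots,Z_{n-1})$, and $\Z_{-n}$ denotes all entries except $Z_n$. The base of $\log$ is $2$, and $h_2$ is the binary entropy function. The Pauli matrices are $\sigma_x$ and $\sigma_y$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $o(L)$ refers to $L\to\infty$ with $N$, $K$ and $\mu$ fixed.

\section{Storage Constrained PIR with Entanglement: Problem Statement}

There are $K\geq2$ independent messages $\W=(W_1,\ldots,W_K)$, each uniform on $\{0,1\}^L$, and $N\geq2$ databases. DB$_n$ stores a classical string $Z_n$, which is an arbitrary function of $\W$ and has at most $\mu KL$ bits. We put $t=\mu N\geq1$. The storage is \emph{uncoded} if each $Z_n$ is a fixed subset of the message bits.

A user who wants $W_k$ interacts with the databases for $r$ rounds. In round $j$, the user sends a classical query $Q_{n,j}$ to DB$_n$ and receives an answer $A_{n,j}$ of fixed size. The queries may depend on earlier answers. The databases do not communicate with each other. At the end the user outputs $\hat W_k$.

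Let $D_n$ be the total number of bits or qubits sent by DB$_n$. A cost $D$ is \emph{achievable} if there is a sequence of schemes with $L\to\infty$ such that
\begin{equation}\label{eq:correct}
\sum_{n=1}^N D_n\leq DL+o(L),\qquad \max_k\Pr[\hat W_k\neq W_k]\to0 .
\end{equation}
The number of rounds may grow with $L$.

\subsection{Classical Schemes}
The user has private randomness $F$, and the databases have common randomness $\Omega$. These are independent of each other and of $\W$. The answer $A_{n,j}$ is a function of $Z_n$, $\Omega$ and the queries that DB$_n$ has received. Let $\Pi_n=(Q_{n,1},A_{n,1},\ldots,Q_{n,r},A_{n,r})$ be the transcript of DB$_n$. The privacy constraint is:
\begin{itemize}
\item[\textbf{(P1)}] For every $n$, the conditional law of $\Pi_n$ given $(\W,\Omega)$ is the same for all $k$ and depends only on $(Z_n,\Omega)$.
\end{itemize}
This says that a database could simulate its transcript on its own. In one round, (P1) is the usual constraint of \cite{SJ,AKT}. We write $D_C^*(\mu)$ for the infimum of the costs achievable by classical schemes.

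\subsection{Entanglement-Assisted Schemes}
The databases share a quantum state that is independent of $k$ and $\W$. As in \cite{SH1,SH2,Allaix}, this state does not count as storage. DB$_n$ produces each answer by applying to its share an operation determined by $Z_n$ and its queries. Before each round, the user may measure the systems received so far, and then draws the queries. Here we impose a stronger privacy constraint:
\begin{itemize}
\item[\textbf{(P2)}] For every $k$ and every classical record that the user may hold before drawing the queries of round $j$, each individual query $Q_{n,j}$ is uniform on a fixed alphabet.
\end{itemize}
Under (P2), a database sees only independent uniform symbols. This remains true if it deviates from the protocol or prepares the shared state itself. For classical schemes, (P2) implies (P1). We write $D_Q^*(\mu)$ for the infimum of the costs achievable by entanglement-assisted schemes satisfying (P2).

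\section{Main Results and Discussions}

We begin with a lower bound for all classical schemes.

\begin{theorem}\label{thm1}
For all $N$, $K$ and $t=\mu N\geq1$, classical schemes satisfying (P1), with any storage code and any number of rounds, obey
\begin{equation}
D_C^*(\mu)\geq\frac{K}{4\big((t-1)K+1\big)} .
\end{equation}
\end{theorem}

\begin{remark}
Suppose $t\geq N/(N-1)$ and let $g=\lceil t/(t-1)\rceil$. A $[g,g-1]$ parity code, placed cyclically on the databases, achieves cost at most $g$ \cite{BU,GZT}. Hence $D_C^*\leq\min\{K,2+\frac1{t-1}\}$. Theorem~\ref{thm1} and the trivial bound $D_C^*\geq1$ match this within a factor of $10$.
\end{remark}

The main result is that entangled databases can do polynomially better.

\begin{theorem}\label{thm2}
Let $M\geq3$ be a multiple of $K$, and let $s=\lceil\log(M+1)\rceil$. If
\begin{equation}\label{eq:cond}
N\geq M+s+1\qquad\text{and}\qquad t\geq1+\frac{s+3}{M-2},
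\end{equation}
then a two-round entanglement-assisted scheme satisfying (P2) achieves
\begin{equation}
D_Q^*(\mu)=O\big(M^{2/3}\log^4M\big).
\end{equation}
\end{theorem}

For $t=1+1/K$, the second condition in \eqref{eq:cond} holds for some $M=O(K\log K)$. The two theorems then give the following separation.

\begin{corollary}\label{cor}
There is an absolute constant $c_0$ such that, if $N\geq c_0K\log K$ and the total storage is $(K+1)L$ bits, then
\begin{equation}
\frac K8\leq D_C^*(\mu)\leq K,\qquad D_Q^*(\mu)=O\big(K^{2/3}\log^5K\big).
\end{equation}
\end{corollary}

In the same way, for fixed $\epsilon>0$ and enough databases, the gain is polynomial in $K$ whenever $K^{-3/2+\epsilon}\leq t-1\leq K^{-2/3-\epsilon}$. Our last result shows that it cannot be obtained with the uncoded placements of \cite{AKT}. It is a quantum, multi-round form of the cut-set bound in \cite{Tian}.

\begin{theorem}\label{thm3}
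Every entanglement-assisted scheme with uncoded storage that satisfies (P2) has cost at least $(2-t)K/2$. At $t=1+1/K$ this is $(K-1)/2$.
\end{theorem}

\begin{remark}
Theorem~\ref{thm1} does not cover interactive schemes in which a database may learn about the contents of other databases, as is allowed in \cite{SJmulti}. The scheme of Theorem~\ref{thm2} uses no such freedom. Its shared state is fixed, so the user could also supply it along with the first queries. In that variant the databases store no quantum information between retrievals.
\end{remark}

\begin{example}
We outline the scheme for $K=M$, ignoring logarithmic factors. Each of $M$ databases stores one row of an array of signs $x_{nc}$. A few more databases store the column sums. Each column carries about one bit of every message.

Message $k$ is a function of signed sums $y_c=\sum_nh_{nc}x_{nc}$, where the signs $h_{nc}$ depend on $k$. Multiplying the signs of a column by a common random sign hides $k$ from each database. In the first round, the user learns each $y_c$ within $\pm\Delta$, at a cost of about $M/\Delta$ qubits in total. The sums fluctuate on the scale $\sqrt M$, so this is informative at a cost far below $M$.

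Estimates alone are not enough, because $y$ may lie near a boundary between two messages. We therefore round $b$ sums jointly, in such a way that $\Delta\approx\sqrt{M/b}$ leaves only a short list of candidates. In the second round, the user tests each candidate by one exact linear query. This query is masked with the help of the column sums and costs about $M$ bits. The cost per column is
\[
\frac M\Delta+\frac Mb\approx\sqrt{Mb}+\frac Mb ,
\]
which is about $M^{2/3}$ for $b=M^{1/3}$.
\end{example}

\section{Proof of Theorem \ref{thm1}: Lower Bound for Classical Schemes}

Fix a value of $\Omega$ for which the sum of the $K$ error probabilities is at most its average. Both \eqref{eq:correct} and (P1) continue to hold, so we may drop $\Omega$.

Let $\Pi_{n,<j}$ be the transcript of DB$_n$ before round $j$. Let $V$ be a finite random variable, jointly distributed with $\W$, such that $F$ is independent of $(\W,V)$. Define
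\begin{equation}\label{eq:an}
a_n(V)\triangleq\sum_{j=1}^rH(A_{n,j}\mid\Pi_{n,<j},Q_{n,j},V),\qquad 0\leq a_n(V)\leq D_n .
\end{equation}
By (P1), $\Pi_n$ is the output of a fixed channel with input $Z_n$. Hence $a_n(V)$ does not depend on the requested index, and it depends on $V$ only through the joint law of $(Z_n,V)$.

The first lemma gives away the parts of the storage on which the answers depend heavily.

\begin{lemma}\label{lem:side}
For every $p>0$ there is side information $\Y=(Y_1,\ldots,Y_N)$ such that
\begin{equation}\label{eq:side1}
I(\W;\Y)\leq\sum_nI(Z_n;Y_n)\leq\frac1p\Big(\sum_nD_n+1\Big),
\end{equation}
and such that, for every $n$ and every $V$ as above,
\begin{equation}\label{eq:side2}
a_n(Y_n)-a_n(V)\leq p\,\big[I(Z_n;V)-I(Z_n;Y_n)\big]+\frac1N .
\end{equation}
\end{lemma}

\begin{proof}
For each $n$, choose a channel from $Z_n$ to $Y_n$ that brings $a_n(Y_n)+pI(Z_n;Y_n)$ within $1/N$ of its infimum over all channels with finite output. Apply these $N$ channels independently. The objective depends only on the joint law with $Z_n$, so \eqref{eq:side2} holds for every $V$. Taking $V$ constant gives $pI(Z_n;Y_n)\leq D_n+1/N$, which is the second inequality in \eqref{eq:side1}. The first holds because the $Y_n$ are conditionally independent given $\W$.
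\end{proof}

The second lemma bounds what the user learns, for any number of rounds. Let $\A$ denote all the answers when $W_k$ is requested, and put
\[
V_n\triangleq(\Y,W_k,\Z_{<n}).
\]

\begin{lemma}\label{lem:rect}
$I(W_k;\A\mid F,\Y)\leq\sum_n\big[a_n(Y_n)-a_n(V_n)\big]$.
\end{lemma}

\begin{proof}
The variables $\Pi_{n,<j}$ and $Q_{n,j}$ are functions of $F$ and the answers of earlier rounds. The chain rule therefore gives $H(\A\mid F,\Y)\leq\sum_na_n(Y_n)$. On the other hand,
\begin{align}
H(\A\mid F,\Y,W_k)&\overset{(a)}{=}I(\Z;\A,F\mid\Y,W_k)\overset{(b)}{=}\sum_nI(Z_n;\A,F\mid V_n)\nonumber\\
&\overset{(c)}{\geq}\sum_nI(Z_n;\Pi_n\mid V_n)\overset{(d)}{\geq}\sum_na_n(V_n),
\end{align}
where $(a)$ holds because $\A$ is a function of $(F,\Z)$ and $F$ is independent of $(\W,\Y)$; $(b)$ is the chain rule; and $(c)$ holds because $\Pi_n$ is a function of $(\A,F)$. For $(d)$, expand $\Pi_n$ by the chain rule, drop the terms of the queries, and use that $A_{n,j}$ is a function of $(Z_n,\Pi_{n,<j},Q_{n,j})$. Subtracting the two bounds proves the lemma.
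\end{proof}

Put $\kappa=(t-1)K+1$. Every message can be decoded from $(\Z,F)$, so Fano's inequality gives $H(\Z)\geq KL-o(L)$. Hence
\begin{align}
\sum_nI(Z_n;V_n)&=\sum_nH(Z_n)-H(\Z\mid\Y,W_k)\nonumber\\
&\leq tKL-H(\Z)+I(\Z;\Y)+L\nonumber\\
&\leq\kappa L+\sum_nI(Z_n;Y_n)+o(L),\label{eq:tc}
\end{align}
where the last step uses \eqref{eq:side1}. For every $k$ we now obtain
\begin{equation}\label{eq:each}
H(W_k\mid\Y)\overset{(a)}{\leq}I(W_k;\A\mid F,\Y)+o(L)\overset{(b)}{\leq}p\kappa L+o(L),
\end{equation}
where $(a)$ is Fano's inequality, and $(b)$ combines Lemma~\ref{lem:rect}, \eqref{eq:side2} and \eqref{eq:tc}.

The side information $\Y$ does not depend on $k$. Summing \eqref{eq:each} over $k$ and using \eqref{eq:side1},
\[
KL-\frac{DL}p-o(L)\leq H(\W\mid\Y)\leq\sum_kH(W_k\mid\Y)\leq p\kappa KL+o(L).
\]
Letting $L\to\infty$ gives $D\geq pK(1-p\kappa)$. The choice $p=1/(2\kappa)$ proves Theorem~\ref{thm1}.

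\section{Proof of Theorem \ref{thm2}: The Entanglement-Assisted Scheme}

We make three reductions.
\begin{itemize}
\item We may assume that $M$ exceeds any absolute constant. Otherwise the user stores and downloads all $K\leq M$ messages without redundancy.
\item We may assume $K=M$. Otherwise, cut each message into $M/K$ equal parts and regard these as $M$ messages. Retrieve the desired parts in parallel, using independent randomness and entanglement.
\item We may assume $N=M+s+1$. For larger $N$, cut each message into $N$ parts and run the scheme on the $N$ cyclic shifts of a set of $M+s+1$ databases, as in \cite{GZT}.
\end{itemize}
The last two reductions preserve the overhead, the cost, the number of rounds and (P2). We use the parameters
\begin{equation}\label{eq:par}
b=\lceil M^{1/3}\rceil,\quad d=\lceil72\ln(2M)\rceil,\quad \ell=\lceil14\ln M\rceil,\quad \Delta=\sqrt{\frac M{24\,b\ln M}} .
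\end{equation}
Let $m$ be a multiple of $bM$ that tends to infinity, and put $L=m(M-2)/M$.

\subsection{Noise-Resistant Rounding}

Let $(E_v)$, indexed by $v\in\{\pm1\}^b$, be independent exponential variables of mean $1$, which we call \emph{clocks}. For $y\in\mathbb R^b$, the \emph{score} of $v$ at $y$ is
\begin{equation}\label{eq:score}
\frac{\langle v,y\rangle}{\sqrt M}-\ln E_v .
\end{equation}
Let $\tau(y)$ be the vector of highest score. Ties have probability zero. Define the product distribution
\[
P_y(v)\triangleq\prod_{c=1}^b\frac{\exp(v_cy_c/\sqrt M)}{2\cosh(y_c/\sqrt M)} .
\]
Sorting by decreasing score is the same as sorting by increasing $E_v/P_y(v)$. We use three standard facts about competing exponential variables:
\begin{itemize}
\item $\tau(y)$ has law $P_y$.
\item The minimum $\Theta=\min_vE_v/P_y(v)$ is exponential with mean $1$ and is independent of $\tau(y)$.
\item Given $\tau(y)=v$ and $\Theta$, the variables $E_u-\Theta P_y(u)$, $u\neq v$, are independent exponentials of mean $1$.
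\end{itemize}

The next lemma shows that an estimate of $y$ confines $\tau(y)$ to a short list.

\begin{lemma}\label{lem:list}
Fix $y,\hat y\in\mathbb R^b$ with $|y_c-\hat y_c|\leq\Delta$ for all $c$. With probability at least $1-3M^{-3}$ over the clocks, $\tau(y)$ is among the $\ell$ vectors of highest score at $\hat y$.
\end{lemma}

\begin{proof}
Put $a_c=y_c/\sqrt M$ and $e_c=(y_c-\hat y_c)/\sqrt M$. By \eqref{eq:par}, $\eta^2\triangleq\sum_ce_c^2\leq1/(24\ln M)$. The ratio $\Lambda(v)=P_y(v)/P_{\hat y}(v)$ satisfies
\[
\ln\Lambda(v)=\sum_c\big[v_ce_c-\ln\cosh a_c+\ln\cosh(a_c-e_c)\big].
\]
Under $P_y$, the $v_c$ are independent with means $\tanh a_c$. The function $\ln\cosh$ has derivative $\tanh$ and second derivative at most $1$. Hence the mean of $\ln\Lambda$ is at most $\eta^2/2$. Since $\eta^2/2+1/2<\ln2$, Hoeffding's inequality gives
\[
\Pr[\Lambda(\tau(y))>2]\leq e^{-1/(8\eta^2)}\leq M^{-3}.
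\]

Now condition on $\tau(y)=v$, where $\Lambda(v)\leq2$, and on $\Theta$. A vector $u\neq v$ can precede $v$ at $\hat y$ only if
\[
\frac{E_u}{P_{\hat y}(u)}\leq\frac{E_v}{P_{\hat y}(v)}=\Theta\Lambda(v)\leq2\Theta .
\]
By the third fact above, these events are independent for different $u$, and have probabilities at most $2\Theta P_{\hat y}(u)$. Their number $G$ therefore satisfies $\E[(5/4)^G\mid v,\Theta]\leq e^{\Theta/2}$. Since $\E e^{\Theta/2}=2$, we get
\[
\Pr[G\geq\ell\mid v]\leq2(4/5)^\ell\leq2M^{-3}.\qedhere
\]
\end{proof}

A \emph{tag} consists of a uniformly random matrix $h\in\{\pm1\}^{M\times b}$ and independent clocks. Its \emph{value} on a block $x\in\{\pm1\}^{M\times b}$ is $\tau(y)$, where
\begin{equation}\label{eq:y}
y_c=\sum_{n=1}^Mh_{nc}x_{nc},\qquad c\in[1:b].
\end{equation}
Although tags resist noise, they still separate different blocks.

\begin{lemma}\label{lem:sep}
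If two blocks $x,x'$ differ in $w$ entries, then a random tag has the same value on both with probability at most $e^{-w/(72M)}$.
\end{lemma}

\begin{proof}
Fix $h$, and let $y,y'$ be the sums \eqref{eq:y} for the two blocks. Put $f_c=\tanh(y_c/\sqrt M)$ and $f'_c=\tanh(y'_c/\sqrt M)$. Then
\begin{equation}\label{eq:bc}
\Pr[\tau(y)=\tau(y')]\overset{(a)}{\leq}\sum_v\sqrt{P_y(v)P_{y'}(v)}\overset{(b)}{\leq}\prod_{c=1}^b\Big(1-\frac{(f_c-f'_c)^2}8\Big).
\end{equation}
Here $(a)$ holds because $\Pr[\tau(y)=\tau(y')=v]\leq\min\{P_y(v),P_{y'}(v)\}$. For $(b)$, the sum factors over $c$. The $c$-th marginals have total variation distance $\delta=|f_c-f_c'|/2$, so the $c$-th factor is at most $\sqrt{1-\delta^2}\leq1-\delta^2/2$.

We next average over $h$. Fix a column $c$ in which the blocks differ in $w_c$ entries. The signs $\xi_n=h_{nc}x_{nc}$ are independent and uniform. The variable $a=\sum_n\xi_n/\sqrt M$ has $\E a^2=1$ and $\E a^4\leq3$, so $\E|a|\geq1/\sqrt3$ by H\"older's inequality. Using $\tanh z\geq z/(1+z)$ for $z\geq0$ and the Cauchy--Schwarz inequality,
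\[
\E[a\tanh a]\geq\E\frac{a^2}{1+|a|}\geq\frac{(\E|a|)^2}{\E(1+|a|)}\geq\frac16 .
\]
By symmetry, $\E[\xi_nf_c]\geq1/(6\sqrt M)$ for every $n$. At each of the $w_c$ differing entries, $\E[\xi_nf_c']=-\E[\xi_nf_c]$. The $\xi_n$ are orthonormal, so Bessel's inequality gives $\E(f_c-f_c')^2\geq w_c/(9M)$.

The columns of $h$ are independent. Hence the average of \eqref{eq:bc} is at most $\prod_c(1-w_c/(72M))\leq e^{-w/(72M)}$.
\end{proof}

\subsection{Storage Placement Scheme}

The messages are encoded into an array $\X\in\{\pm1\}^{M\times m}$, viewed as $m/b$ blocks of $b$ columns. For each message index $k$ and each block, draw $d$ independent tags. Let $T_k(\X)\in\{\pm1\}^{dm}$ list the values of all the tags with index $k$. Let $\phi_k:\{\pm1\}^{dm}\to\{0,1\}^L$ be independent uniformly random functions, and define
\[
\Phi(\X)\triangleq\big(\phi_1(T_1(\X)),\ldots,\phi_M(T_M(\X))\big).
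\]
The tags and the functions $\phi_k$ form the code. They are public, and we fix them at the end of the proof.

\begin{lemma}\label{lem:unif}
Let $\X$ be uniform and independent of the code. The total variation distance between $\Phi(\X)$ and the uniform distribution on $\{0,1\}^{ML}$, averaged over the code, tends to $0$ as $m\to\infty$.
\end{lemma}

\begin{proof}
Let $\X'$ be an independent copy of $\X$, and let $w$ be their Hamming distance. Given $(\X,\X')$, the events $T_k(\X)=T_k(\X')$ are independent over $k$. By Lemma~\ref{lem:sep}, each has probability at most $e^{-dw/(72M)}\leq(2M)^{-w/M}$. For $j\in[0:M]$,
\begin{equation}\label{eq:jensen}
\E(2M)^{-wj/M}\overset{(a)}{\leq}\big(\E(2M)^{-w}\big)^{j/M}\overset{(b)}{=}\Big(\frac{1+1/(2M)}2\Big)^{jm}\overset{(c)}{\leq}2^{-jm(1-1/M)},
\end{equation}
where $(a)$ is Jensen's inequality; $(b)$ holds because $w$ is binomial with parameters $Mm$ and $1/2$; and $(c)$ uses $1+1/(2M)\leq2^{1/M}$. Averaging over the $\phi_k$ and then using \eqref{eq:jensen},
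\begin{align*}
2^{ML}\Pr[\Phi(\X)=\Phi(\X')]&\leq\E\prod_{k=1}^M\big(1+2^L\,\mathbf 1\{T_k(\X)=T_k(\X')\}\big)\\
&\leq\sum_{j=0}^M\binom Mj2^{jL-jm(1-1/M)}=\big(1+2^{-m/M}\big)^M .
\end{align*}
The left side is one plus the average $\chi^2$-divergence of $\Phi(\X)$ from uniform. The right side tends to $1$. The lemma follows by the Cauchy--Schwarz inequality.
\end{proof}

Given the messages $\W$, the encoder picks $\X$ uniformly from $\Phi^{-1}(\W)$, or arbitrarily if this set is empty. The databases store the following.
\begin{itemize}
\item \textbf{Data databases.} For $n\in[1:M]$, DB$_n$ stores row $n$ of $\X$.
\item \textbf{Parity databases.} For each column, write the number of entries equal to $+1$ in binary. Each of $s$ databases stores one of the $s$ digits, for every column.
\item \textbf{Check database.} Color $\{\pm1\}^{dm}$ so that distinct strings at distance at most $2dm/M^2$ get different colors. A greedy coloring needs at most $2^{dm\,h_2(2/M^2)}$ colors. The last database stores the colors of $T_1(\X),\ldots,T_M(\X)$. This takes $M\lceil dm\,h_2(2/M^2)\rceil\leq m$ bits for large $M$ and $m$.
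\end{itemize}
Every database stores at most $m$ bits. The overhead is $(M+s+1)m/(ML)=1+(s+3)/(M-2)$, as required by \eqref{eq:cond}.

\subsection{First Round: Estimating the Sums}

The following lemma is the only source of the quantum gain. It moves a sum of $M$ signs into the phase of one qubit, while the qubit of each database stays close to $\ket0$.

\begin{lemma}\label{lem:probe}
For $0<\alpha\leq1/8$, there are a state of $M+1$ qubits, numbered $0,\ldots,M$, and one-qubit unitaries $U_{+1},U_{-1}$ with the following properties. Suppose that $U_{\xi_n}$ is applied to qubit $n$ for each $n\in[1:M]$, where the $\xi_n\in\{\pm1\}$ are arbitrary. Then:
\begin{enumerate}
\item Each qubit $n\in[1:M]$ has probability at most $\alpha$ of being found in state $\ket1$.
\item A unitary that does not depend on the $\xi_n$ puts qubit $0$ in the state $(\ket0+e^{i\alpha\sum_n\xi_n}\ket1)/\sqrt2$.
\end{enumerate}
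\end{lemma}

\begin{proof}
Choose $\theta\in(0,\pi/4)$ with $\sin^22\theta/\cos2\theta=\tan\alpha$. For $\beta\in\{0,1\}$ and $\xi\in\{\pm1\}$, put
\[
\ket{\psi_\beta}=\cos\theta\ket0+(-1)^\beta\sin\theta\ket1,\qquad U_\xi=e^{-i\xi\theta\sigma_x}.
\]
The shared state is $(\ket0\ket{\psi_0}^{\otimes M}+\ket1\ket{\psi_1}^{\otimes M})/\sqrt2$. For all $\beta$ and $\xi$,
\[
|\langle1|U_\xi\ket{\psi_\beta}|^2=\tfrac12\sin^22\theta\leq\tfrac12\tan\alpha\leq\alpha ,
\]
which proves the first property.

Since $\langle\psi_\beta|\sigma_x\ket{\psi_\beta}=(-1)^\beta\sin2\theta$, we have
\[
\langle\psi_\beta|U_{-1}^\dagger U_{+1}\ket{\psi_\beta}=\cos2\theta-i(-1)^\beta\sin^22\theta=\gamma\,e^{-i(-1)^\beta\alpha},
\]
where $\gamma>0$ does not depend on $\beta$. So the pair of unit vectors $U_\xi\ket{\psi_1}$, $\xi=\pm1$, has the same inner product as the pair $e^{i\xi\alpha}U_\xi\ket{\psi_0}$, $\xi=\pm1$. Hence there is a one-qubit unitary $V$ with
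\[
VU_\xi\ket{\psi_1}=e^{i\xi\alpha}U_\xi\ket{\psi_0}\qquad\text{for both values of }\xi .
\]
Apply $V$ to each of the qubits $1,\ldots,M$, controlled on qubit $0$ being $\ket1$. The result is
\[
\frac{\ket0+e^{i\alpha\sum_n\xi_n}\ket1}{\sqrt2}\otimes\bigotimes_{n=1}^MU_{\xi_n}\ket{\psi_0}.\qedhere
\]
\end{proof}

We call one copy of this state a \emph{probe} of angle $\alpha$. Data database $n$ holds qubit $n$, and the check database holds qubit $0$. Put
\[
J=\lceil\log M\rceil,\qquad R=\lceil160\ln M\rceil,\qquad\alpha_j=2^{-j}/\Delta\quad(j\in[0:J]).
\]
For large $M$, all these angles are at most $1/8$.

\medskip\noindent\textbf{Queries.} The tags of the desired message $k$ involve $dm$ sums of the form \eqref{eq:y}. For each of them, the user draws a fresh uniform sign $g$ and sends $gh_{nc}$ to data database $n$. The database computes $\xi_n=gh_{nc}x_{nc}$, so that $\sum_n\xi_n=gy_c$. It applies $U_{\xi_n}$ to its qubit in $2R$ probes of each angle $\alpha_j$.

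\medskip\noindent\textbf{Answers.} For each $j$, a data database now holds $B=2Rdm$ qubits from probes of angle $\alpha_j$. It tests whether they lie in the span of the basis strings of weight at most $2\alpha_jB$. If they do, it sends them using $\lceil Bh_2(2\alpha_j)\rceil$ qubits. Otherwise it sends a fixed state of the same size. The check database sends all its qubits and its entire classical content.

For a fixed array and fixed queries, different probes are in a product state. By Lemma~\ref{lem:probe} and Hoeffding's inequality, each test fails with probability at most $e^{-2\alpha_j^2B}$, which tends to $0$ as $m\to\infty$. There are $M(J+1)$ tests, and they commute. So the state that the user holds after decompression tends, in trace distance, to the state of the uncompressed probes. In the rest of the analysis we assume that the user holds this ideal state.

\begin{lemma}\label{lem:est}
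For each sum $y_c$, the user can compute an estimate $\hat y_c$ such that $|\hat y_c-y_c|\leq\Delta$ with probability at least $1-4(J+1)M^{-5}$.
\end{lemma}

\begin{proof}
Write $z=gy_c$. For each $j$, Lemma~\ref{lem:probe} provides $2R$ qubits with phase $\alpha_jz$. Measure $\sigma_x$ on $R$ of them and $\sigma_y$ on the others. By Hoeffding's inequality, the empirical means are within $1/4$ of $\cos\alpha_jz$ and $\sin\alpha_jz$, except with probability $4e^{-R/32}\leq4M^{-5}$. In that case they determine an angle $\omega_j$ within $\arcsin(\sqrt2/4)<1/2$ of $\alpha_jz$ modulo $2\pi$. Suppose that this holds for all $j$.

Set $z_{J+1}=0$. For $j=J,\ldots,0$, let $z_j$ be the solution of $\alpha_jz_j\equiv\omega_j\pmod{2\pi}$ that is nearest to $z_{j+1}$. We claim that $|z_{j+1}-z|\leq1/\alpha_j$ at every step. This is true for $j=J$, since $|z|\leq M$.

If the claim holds for $j$, then some solution is within $1/(2\alpha_j)$ of $z$, and hence within $3/(2\alpha_j)<\pi/\alpha_j$ of $z_{j+1}$. This solution is the nearest one. So $|z_j-z|\leq1/(2\alpha_j)$, which is the claim for $j-1$. At the last step we get $|z_0-z|\leq\Delta/2$. The user outputs $\hat y_c=gz_0$.
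\end{proof}

\subsection{Second Round: Testing the Candidates}

For each tag of message $k$, the user lists the $\ell$ vectors of highest score at $\hat y$. For each listed vector $v$, the user obtains $\langle v,y\rangle$ exactly, as follows.

Put $q=2Mb+1$, and draw a fresh uniform vector $u\in\mathbb Z_q^b$. Data database $n$ receives $(u_c+v_ch_{nc})_{c\in[1:b]}$ and returns
\[
\sum_c(u_c+v_ch_{nc})\,x_{nc}\bmod q ,
\]
where $c$ runs over the columns of the block. Each parity database receives $u$. It returns the inner product modulo $q$ of $u$ with its digits in that block.

The answers of the data databases add up to $\langle v,y\rangle+\sum_cu_c\sum_nx_{nc}$ modulo $q$. The column sum $\sum_nx_{nc}$ is a fixed affine function, with integer coefficients, of the stored digits. So the answers of the parity databases give the second term. Since $|\langle v,y\rangle|\leq Mb$, the user learns $\langle v,y\rangle$, and hence the score \eqref{eq:score} of $v$ at the true point $y$.

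The user keeps the listed vector of highest true score. This is $\tau(y)$ whenever $\tau(y)$ is on the list. Collecting these vectors gives an estimate $\hat T_k$ of $T_k(\X)$. Finally, the user looks for a string within distance $dm/M^2$ of $\hat T_k$ that has the color of $T_k(\X)$. There is at most one such string, and the user outputs its image under $\phi_k$.

\subsection{Correctness, Privacy and Download Cost}

\begin{lemma}
For a suitable fixed code, the error probability tends to $0$ as $m\to\infty$.
\end{lemma}

\begin{proof}
First suppose that $\X$ is uniform and independent of the code, and that $\W=\Phi(\X)$. The first round does not involve the clocks. Lemma~\ref{lem:list} therefore applies conditionally on $y$ and $\hat y$. Together with Lemma~\ref{lem:est}, it shows that some tag value of a given block is wrong with probability at most
\[
d\,\big(3M^{-3}+4b(J+1)M^{-5}\big)\leq\tfrac12M^{-2}
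\]
for large $M$. These events are independent across blocks. So, with probability tending to $1$, at most a fraction $M^{-2}$ of the blocks are wrong. Then $\hat T_k$ is within distance $dm/M^2$ of $T_k(\X)$, and the output is $\phi_k(T_k(\X))=W_k$.

In the actual scheme, $\W$ is uniform and $\X$ is uniform on $\Phi^{-1}(\W)$. For each code, the total variation distance between the two joint laws of $(\W,\X)$ equals the distance of $\Phi(\X)$ from uniform. Its average tends to $0$ by Lemma~\ref{lem:unif}.

Thus the sum of the $M$ error probabilities tends to $0$, on average over the code and the choices of the encoder. Fix a realization for which this sum is at most the average. The storage is then a deterministic function of $\W$.
\end{proof}

\begin{lemma}
The scheme satisfies (P2) for every fixed code.
\end{lemma}

\begin{proof}
In the first round, a data database receives $dm$ signs, each multiplied by its own fresh uniform sign. In the second round, a data or parity database receives exactly $\ell$ vectors for each of the $dm/b$ tags. Each vector is a fresh uniform $u$, possibly shifted by a vector that was fixed before $u$ was drawn. There are no other queries. So every query is uniform on a fixed alphabet, for every $k$ and every record of the user.
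\end{proof}

It remains to count the download. We have $\sum_jh_2(2\alpha_j)=O(\log M/\Delta)$ and $B=O(m\log^2M)$. The first round therefore costs
\[
M\sum_{j=0}^J\lceil Bh_2(2\alpha_j)\rceil+B(J+1)+m=O\Big(m\,\frac M\Delta\log^3M\Big)=O\big(m\sqrt{Mb}\,\log^{7/2}M\big).
\]
The second round costs
\[
\frac{dm}b\,\ell\,(M+s)\lceil\log q\rceil=O\Big(m\,\frac Mb\log^3M\Big).
\]
Since $b=\lceil M^{1/3}\rceil$ and $L\geq m/3$, the cost is $O(M^{2/3}\log^4M)$. This proves Theorem~\ref{thm2}.

\section{Proof of Theorem \ref{thm3}: Lower Bound for Uncoded Storage}

Fix $n$. By (P2), the user may draw all the queries to DB$_n$ uniformly at the start, and later draw the other queries from their conditional law. DB$_n$ can then produce all its answers $A_n$ at once.

Let $C$ consist of these queries, the strings $\Z_{-n}$, and the initial quantum shares of the other databases. The joint state of $(\W,C,A_n)$ does not depend on $k$. For every $k$, the holder of $(C,A_n)$ can simulate the rest of the scheme and decode $W_k$. Hence
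\begin{align*}
H(\W\mid\Z_{-n})&\overset{(a)}{=}H(\W\mid C)=I(\W;A_n\mid C)+H(\W\mid C,A_n)\\
&\overset{(b)}{\leq}2D_n+\sum_kH(W_k\mid C,A_n)\overset{(c)}{\leq}2D_n+o(L),
\end{align*}
where $(a)$ holds because the queries and the shares are independent of $\W$; $(b)$ uses $I(\W;A_n\mid C)\leq2\log\dim A_n$ and strong subadditivity; and $(c)$ follows from data processing and Fano's inequality.

Let $x_0$ and $x_1$ be the fractions of message bits stored at no database and at exactly one database. The storage constraint gives $t\geq x_1+2(1-x_0-x_1)$. Therefore
\[
2\sum_nD_n+o(L)\geq\sum_nH(\W\mid\Z_{-n})=(Nx_0+x_1)KL\geq(2x_0+x_1)KL\geq(2-t)KL ,
\]
which proves Theorem~\ref{thm3}.

\section{Conclusions}

We have shown that entanglement can improve the capacity of storage constrained PIR by a polynomial factor. With one message of redundancy and $N\geq c_0K\log K$ databases, classical schemes satisfying (P1) have cost $\Theta(K)$ in any number of rounds. Two rounds with entangled databases achieve $O(K^{2/3}\log^5K)$, and this is impossible with uncoded storage under (P2). The gain comes from estimating sums at the Heisenberg limit, together with a storage code for which such estimates nearly determine the messages.

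The separation is asymptotic and concerns storage overheads close to $1$. We leave open: a) whether the exponent $2/3$ is optimal; b) whether a polynomial gain is possible in one round; and c) whether the classical bound survives when a database may learn about the contents of the others.

\end{document}
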